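# Global Convergence of the DFP and BFGS Methods for Strongly Monotone Equations with Asymmetric Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract** The DFP and BFGS formulas produce symmetric matrices, and their classical convergence theory presupposes a symmetric Jacobian. We show that global convergence does not require this symmetry. With the derivative-free line search of Li and Fukushima, both unmodified methods converge for every continuously differentiable, strongly monotone system, however asymmetric its Jacobian is. A Gauss-Newton based variant converges when the Jacobian is locally Lipschitz, uniformly nonsingular and has a positive definite square, which allows indefinite Jacobians.

We also find the exact worst-case rate of the BFGS method when each step removes a fixed fraction $t$ of the residual component along the search direction. Suppose the system is within relative Lipschitz distance $\sin\beta$ of a symmetric positive definite linear map. If $0<t<2\cos2\beta$, the rate is $|1-te^{2i\beta}|$. For larger $t$, the method can fail on a linear system in two variables.

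**Key words:** Asymmetric equations, DFP method, BFGS method, derivative-free line search, global convergence.

**AMS Subject Classification:** 65H10, 90C53

## 1 Introduction

Let $F:R^n\to R^n$ have Jacobian $\nabla F$. We study the solution of

$$F(x)=0 \tag{1.1}$$

by the DFP and BFGS methods. A matrix $A$, symmetric or not, is called positive definite if $v^TAv>0$ for all $v\ne0$. Both methods are well defined whenever $\nabla F$ is positive definite. Their convergence proofs, however, need $\nabla F$ to be symmetric.

Symmetry is used in one of two ways. In the first, $F$ is the gradient of a function whose decrease measures progress. This is the setting of Powell's theorems [14, 15], of Byrd and Nocedal [1], and of the recent explicit rates in [6, 16]. Even here the DFP method is delicate. Yuan [18] proved its convergence under additional hypotheses such as summability of the steps. Liu, Wang, Wen, Yuan and Zhang [12] showed that it can fail on a uniformly convex $C^2$ function with strong Wolfe steps.

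In the second, one shows by bounded deterioration that the quasi-Newton matrices approximate a symmetric target along the search directions. Li and Fukushima [8] turned this into a global argument by means of a line search that forces the path of the iterates to have finite length. They applied it to a Gauss-Newton based DFP method; see [9] for a BFGS counterpart. At the end of [8] they asked for an extension to asymmetric Jacobians.

For an asymmetric Jacobian there is neither an objective function nor a symmetric target, and the known remedies change the method.

- Griewank [3] and Li and Fukushima [10] use the asymmetric Broyden update, which also gives superlinear convergence.
- Zhou and Li [19] regularize the BFGS update for monotone equations and add the projection step of Solodov and Svaiter [17].
- Jiang and Mokhtari [5] combine an extragradient step with matrices obtained by online learning.

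We know of no global convergence theorem for the unmodified DFP or BFGS iteration that allows arbitrary asymmetry. This paper proves the following results.

1. With the line search of [8], the unmodified DFP and BFGS methods converge for every strongly monotone $C^1$ map, from every starting point and every symmetric positive definite initial matrix (Theorem 4.1). We assume no bound on the asymmetry, no bound on the quasi-Newton matrices and no modulus of continuity for $\nabla F$. In particular, the theorem applies to the gradients of the functions constructed in [12].

2. The Gauss-Newton based method of [8], with a different finite difference parameter, converges if $\nabla F$ is locally Lipschitz and uniformly nonsingular on $R^n$ and $\nabla F(x)^2$ is positive definite (Theorem 4.2). The last condition is automatic for symmetric nonsingular Jacobians.

3. For a Wolfe-type search with a fixed reduction ratio, we obtain the exact worst-case rate of BFGS in terms of an angle $\beta$ (Theorems 5.1 and 5.2). For linear systems this angle measures the asymmetry. Exact line search is guaranteed to work precisely when $\beta<30^\circ$, and no fixed ratio is guaranteed to work when $\beta\ge45^\circ$. The choice of line search in the first result therefore matters.

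The main step is Proposition 4.1. It shows that if the iteration stalled away from the solution, a subsequence of the directions would converge to the Newton direction, although symmetric matrices cannot converge to an asymmetric Jacobian. We prove it by rescaling the iteration counter and finding a Lyapunov function for the limiting equations.

The trace and determinant estimates that we use originate in [1, 14, 15]. The limiting equations resemble the online Newton step of Hazan, Agarwal and Kale [4], whose analysis also sums quadratic forms by means of a log-determinant. We have no counterpart of their exp-concavity assumption.

Section 2 states the algorithms, and Section 3 gives the assumptions and the a priori estimates. Section 4 proves global convergence, Section 5 treats the rate, and Section 6 concludes.

## 2 The Line Search and the Algorithms

We write $F_k=F(x_k)$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The update is

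$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}+\phi\,(s_k^TB_ks_k)\,w_kw_k^T,\qquad w_k=\frac{y_k}{y_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k}. \tag{2.1}$$

Here either $\phi=0$ (BFGS) or $\phi=1$ (DFP). If $B_k$ is symmetric positive definite and $y_k^Ts_k>0$, then $B_{k+1}$ is symmetric positive definite and $B_{k+1}s_k=y_k$.

**Algorithm 1**

**Step 0.** Fix $\phi\in\{0,1\}$, $\rho\in(0,1)$, numbers $\sigma_1,\sigma_2>0$ with $\sigma_1+\sigma_2<1$, and a summable positive sequence $\{\epsilon_k\}$. Take any $x_0$ and any symmetric positive definite $B_0$. Put $k=0$.

**Step 1.** Stop if $F_k=0$. Otherwise put $g_k=F_k$ and $p_k=-B_k^{-1}g_k$.

**Step 2.** Let $\lambda_k$ be the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ such that

$$\|F(x_k+\lambda p_k)\|-\|F_k\|\le-\sigma_1\lambda\|F_k\|-\sigma_2\|F(x_k+\lambda p_k)-F_k\|+\epsilon_k. \tag{2.2}$$

**Step 3.** Put $s_k=\lambda_kp_k$, $x_{k+1}=x_k+s_k$ and $y_k=F_{k+1}-F_k$.

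**Step 4.** Compute $B_{k+1}$ from (2.1), increase $k$ by one and return to Step 1.

Test (2.2) is that of [8]. Since $\epsilon_k>0$, it holds for all small $\lambda>0$.

**Algorithm 2** Proceed as in Algorithm 1, but with

$$g_k=\frac{F(x_k+\alpha_kF_k)-F_k}{\alpha_k},\qquad y_k=F(x_k+F_{k+1}-F_k)-F_k,$$

and with $B_{k+1}=B_k$ whenever $y_k^Ts_k\le0$. The difference parameter is

$$\alpha_k=\frac{\epsilon_k}{\max\{\chi_k,\chi_{k-1}\}},\qquad \chi_k=\operatorname{tr}B_k\cdot\operatorname{tr}B_k^{-1},\qquad\chi_{-1}=1 .$$

For $\phi=1$, Algorithm 2 is the method of [8], except that $\alpha_k=\lambda_{k-1}$ is used there.

## 3 Basic Assumptions and Preliminary Lemmas

We analyze Algorithm 1 under Assumption A and Algorithm 2 under Assumption B.

**Assumption A** $F$ is continuously differentiable, and there is $m_0>0$ such that $v^T\nabla F(x)v\ge m_0\|v\|^2$ for all $x,v\in R^n$.

**Assumption B** $\nabla F$ exists and is locally Lipschitz. There is $m_0>0$ such that $\|\nabla F(x)v\|\ge m_0\|v\|$ for all $x,v\in R^n$. The matrix $\nabla F(x)^2$ is positive definite for every $x$.

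**Remarks** (1) Under Assumption A, Algorithm 1 always has $y_k^Ts_k>0$. For a nonsingular linear system with matrix $A$, the assumption is also necessary for this. Indeed, if $v\neq0$ and $v^TAv\le0$, then the start $F_0=-v$, $B_0=I$ gives $y_0^Ts_0\le0$ for every steplength.

(2) If $S$ and $W$ are the symmetric and skew parts of $J$, then $v^TJ^2v=\|Sv\|^2-\|Wv\|^2$. So the last part of Assumption B says that $\|Wv\|<\|Sv\|$ for $v\ne0$. The matrix $S$ may be indefinite.

(3) Hadamard's theorem [13, Theorem 5.3.10] states that a $C^1$ map with $\|\nabla F(x)^{-1}\|$ bounded on $R^n$ is a homeomorphism onto $R^n$. Under either assumption, therefore, (1.1) has a unique solution. The inverse map has derivative bounded by $1/m_0$, so

$$\|F(x)-F(x')\|\ge m_0\|x-x'\|. \tag{3.1}$$

The first lemma is taken from [8].

**Lemma 3.1** *If (3.1) holds, either algorithm satisfies $\sum\|s_k\|<\infty$ and $\sum\lambda_k\|F_k\|<\infty$.*

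**Proof** By (2.2) and (3.1), $\sigma_1\lambda_k\|F_k\|+\sigma_2m_0\|s_k\|\le\|F_k\|-\|F_{k+1}\|+\epsilon_k$. Sum over $k$. □

Thus the iterates converge, and we must exclude a limit with nonzero residual. We introduce the notation

$$H_k=B_k^{-1},\qquad h_k=g_k^TH_kg_k,\qquad u_k=p_k/h_k,\qquad \hat H_k=H_k-h_ku_ku_k^T .$$

Then $g_k^Tu_k=-1$, $B_ku_k=-g_k/h_k$ and $0\preceq\hat H_k\preceq H_k$. When $y_k=A_ks_k$ with $A_k$ positive definite, we also put

$$a_k=A_ku_k,\qquad\kappa_k=u_k^Ta_k,\qquad z_k=h_k\kappa_k,\qquad\mu_k=\frac{a_k^T\hat H_ka_k}{\kappa_k},\qquad\theta_k=\|u_k\|\,\|g_{k+1}-g_k\| .$$

The following condition describes an iteration that stalls.

**Condition S**

(i) $g_k\ne0$ and $g_k\to g\ne0$.

(ii) $A_k\to A$, and there are $m,M>0$ with $v^TA_kv\ge m\|v\|^2$ and $\|A_k\|\le M$ for all $k$ and $v$.

(iii) $B_0$ is symmetric positive definite, $s_k$ is a positive multiple of $p_k=-H_kg_k$, $y_k=A_ks_k$, and (2.1) holds for every $k$.

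(iv) If $\phi=1$, then $\theta_k\le\eta_k(1+z_k)$ for a summable nonnegative sequence $\{\eta_k\}$.

We assume Condition S in the rest of this section. The letter $C$ denotes positive constants that may depend on the sequences but not on the indices. For some $c_0>0$,

$$\|u_k\|\ge c_0,\qquad m\|u_k\|^2\le\kappa_k\le M\|u_k\|^2,\qquad\|a_k\|^2/\kappa_k\le M^2/m. \tag{3.2}$$

With $\psi_k=\phi/z_k$, formula (2.1) becomes

$$B_{k+1}-B_k=-(1-\phi)\frac{g_kg_k^T}{h_k}+(1+\psi_k)\frac{a_ka_k^T}{\kappa_k}+\psi_k(a_kg_k^T+g_ka_k^T). \tag{3.3}$$

The BFGS update multiplies the determinant by $y_k^Ts_k/s_k^TB_ks_k$, and the DFP update multiplies it by $y_k^TH_ky_k/y_k^Ts_k$. Since $a_k^TH_ka_k=\kappa_k(z_k+\mu_k)$, this reads

$$\det B_{k+1}=(z_k+\phi\mu_k)\det B_k. \tag{3.4}$$

Finally, $u_k^TB_{k+1}u_k=\kappa_k$, so the Cauchy-Schwarz inequality gives

$$h_{k+1}\kappa_k\ge(g_{k+1}^Tu_k)^2. \tag{3.5}$$

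**Lemma 3.2** *Let $\phi=1$. Then $\{H_k\}$, $\{z_k\}$, $\{1/z_k\}$ and $\{\mu_k\}$ are bounded, and $\sum\theta_k<\infty$.*

**Proof** The inverse form of the DFP update is

$$H_{k+1}=H_k-\frac{H_ka_ka_k^TH_k}{a_k^TH_ka_k}+\frac{u_ku_k^T}{\kappa_k}. \tag{3.6}$$

Put $T_k=\operatorname{tr}H_k$ and $\hat T_k=\operatorname{tr}\hat H_k$. We have

$$\frac{\|H_ka_k\|^2}{a_k^TH_ka_k}\ge\frac{a_k^TH_ka_k}{\|a_k\|^2}\ge\frac{mz_k}{M^2}.$$

Hence

$$T_{k+1}\le T_k+\frac1m-\frac{mz_k}{M^2},\qquad T_k\le\hat T_k+\frac{z_k}{m}. \tag{3.7}$$

Let $P=I+g_ku_k^T$ and $\tilde P=I+g_{k+1}u_k^T$. Since $u_k^TP=0$ and $P^TH_kP=\hat H_k$, formula (3.6) gives $P^TH_{k+1}P\preceq\hat H_k$. Direct expansion gives

$$\tilde P^TH_{k+1}\tilde P=\hat H_{k+1}+h_{k+1}(u_{k+1}-u_k)(u_{k+1}-u_k)^T .$$

Since $\|\tilde P-P\|_F=\theta_k$, the triangle inequality for $\|H_{k+1}^{1/2}\tilde P\|_F$ yields

$$\big(\hat T_{k+1}+h_{k+1}\|u_{k+1}-u_k\|^2\big)^{1/2}\le\hat T_k^{1/2}+\theta_kT_{k+1}^{1/2}. \tag{3.8}$$

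Define

$$c_1=\frac{M^2}{m^2},\quad c_2=\frac{c_1+1}{m},\quad c_3=\Big(c_2+\frac1m\Big)\frac{M^2}{m},\quad V_k=\max\{\hat T_k,\;T_k-c_2,\;1\}.$$

By (3.7), $T_{k+1}\le\hat T_k+c_2$ if $z_k\le c_1$, and $T_{k+1}\le T_k$ otherwise. In both cases $T_{k+1}-c_2\le V_k$.

If $z_k\ge c_3$, then (3.7) gives $\hat T_{k+1}\le T_{k+1}\le T_k-c_2\le V_k$. If $z_k<c_3$, then $\theta_k\le(1+c_3)\eta_k$, and (3.8) gives $\hat T_{k+1}\le(1+C\eta_k)^2V_k$.

Therefore $V_{k+1}\le(1+C\eta_k)^2V_k$ for all $k$, and $\{H_k\}$ is bounded. By (3.2), $z_k\le MT_k$ and $\mu_k\le M^2T_k/m$ are bounded too. Part (iv) of Condition S then gives $\sum\theta_k<\infty$.

Squaring (3.8) and summing shows that $h_{k+1}\|u_{k+1}-u_k\|^2\to0$. By (3.5), $h_{k+1}\ge(1-\theta_k)^2/(M\|u_k\|^2)$ for large $k$. Hence $\|u_{k+1}-u_k\|/\|u_k\|\to0$, and so $\kappa_{k+1}/\kappa_k\to1$. Using (3.5) again, we obtain $\liminf z_k\ge1$. □

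For a positive integer $K$, let $u^K(\tau)=u_{\lfloor K\tau\rfloor}$ for $0\le\tau\le1$. Define $\psi^K$ and $z^K$ in the same way. The functions $\psi^K$ are uniformly bounded, by Lemma 3.2 if $\phi=1$ and trivially if $\phi=0$.

**Lemma 3.3** *There is an infinite set $\mathcal K$ of positive integers such that, for $K\in\mathcal K$, $1\le j\le K$ and $\ell=1+\ln(K/j)$,*

$$\operatorname{tr}B_j\le CK,\qquad\sum_{k<K}\Big(\frac1{z_k}+\frac{1-\phi}{h_k}\Big)\le CK, \tag{3.9}$$

$$\frac1j\sum_{k<j}\ln\|u_k\|\le\ln(C\ell). \tag{3.10}$$

*Moreover, the functions $\phi\|u^K\|$, $K\in\mathcal K$, are uniformly integrable on $[0,1]$.*

**Proof** *BFGS.* Taking traces in (3.3) gives

$$\operatorname{tr}B_j+\sum_{k<j}\|g_k\|^2/h_k\le Cj .$$

Since $1/z_k\le C/h_k$, this proves (3.9). By (3.4), $\sum_{k<j}\ln z_k\le Cj$. Also $\ln\kappa_k\le\ln z_k+1/h_k$. With (3.2), this proves (3.10). We may take $\mathcal K$ to consist of all positive integers.

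*DFP.* Put $b_k=2+\max_{j\le k}\operatorname{tr}B_j$ and $L_k=\sum_{j<k}\mu_j$. We first bound $L_k$. By (3.6),

$$g_k^TH_{k+1}g_k=h_k\Big(\frac{\mu_k}{z_k+\mu_k}+\frac1{z_k}\Big)\ge\max\Big\{\frac{h_k(1+\mu_k)}{z_k+\mu_k},\;\frac1{\kappa_k}\Big\}.$$

The matrices $H_k$ are bounded, and $\|g_{k+1}-g_k\|\le C\theta_k\kappa_k^{-1/2}$. It follows that $h_{k+1}\ge(1-C\theta_k)^2g_k^TH_{k+1}g_k$ for large $k$. Combining this with (3.4), we get

$$h_{k+1}\det B_{k+1}\ge(1-C\theta_k)^2(1+\mu_k)\,h_k\det B_k$$

for large $k$. The sequences $h_k$ and $\mu_k$ are bounded and $\theta_k$ is summable, so

$$L_k\le C\ln b_k. \tag{3.11}$$

Next we bound $u_k$. Let $e=g_k/\|g_k\|^2$. Since $\hat H_kB_k=I+u_kg_k^T$, we have $u_k=\hat H_kB_ke-e$. Multiplying by $a_k^T$ and using $0\preceq\hat H_k\preceq H_k$, we obtain

$$\kappa_k\le(\mu_k\kappa_k\,e^TB_ke)^{1/2}+C\kappa_k^{1/2}.$$

Hence

$$\|u_k\|\le C\big(1+\sqrt{\mu_kb_k}\big). \tag{3.12}$$

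By (3.2), (3.3) and Lemma 3.2, $\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+C\|u_k\|$. Thus, for $j\ge1$, we have $b_j\le Cj+C\sqrt{b_j}\sum_{k<j}\sqrt{\mu_k}$. This implies

$$b_j\le Cj+C\Big(\sum_{k<j}\sqrt{\mu_k}\Big)^2. \tag{3.13}$$

By the Cauchy-Schwarz inequality and (3.11), $b_j\le Cj\ln b_j$, and so $b_j\le Cj^2$. Substituting back into (3.11) gives $L_j\le C_0(1+\ln j)$ for some $C_0>0$.

The sequence $L_j-2C_0\ln j$ tends to $-\infty$. Let $\mathcal K$ be the infinite set of indices at which it attains its running minimum. For $K\in\mathcal K$,

$$L_K-L_j\le2C_0\ln(K/j),\qquad1\le j\le K. \tag{3.14}$$

Split the indices $1\le k<j$ into the blocks $2^{-i-1}j\le k<2^{-i}j$, $i\ge0$. Block $i$ has at most $2^{-i}j$ members. By (3.14), the sum of $\mu_k$ over it is at most $2C_0(\ell+i)$. Therefore

$$\sum_{k<j}\sqrt{\mu_k}\le\sqrt{\mu_0}+\sum_{i\ge0}\big(2^{1-i}jC_0(\ell+i)\big)^{1/2}\le C\sqrt{j\ell}.$$

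Now (3.12)–(3.14) give

$$b_j\le Cj\ell,\qquad\sum_{k<j}\|u_k\|\le Cj\ell,\qquad\sum_{j\le k<K}\|u_k\|^2\le CK\ell .$$

The first bound at $j=K$, together with Lemma 3.2, proves (3.9). The second bound and Jensen's inequality prove (3.10).

Finally, let $\sigma\in(0,1)$, $K\ge1/\sigma$ and $j=\lceil\sigma K\rceil$. For a measurable set $\Omega\subset[0,1]$, the last two bounds give

$$\int_\Omega\|u^K\|\,d\tau\le C\sigma(1-\ln\sigma)+C\big(|\Omega|(1-\ln\sigma)\big)^{1/2}.$$

Since $\sigma$ is arbitrary, uniform integrability follows. □

## 4 Global Convergence

We first show that a stalled iteration recovers the Newton direction.

**Proposition 4.1** *Under Condition S,*

$$\liminf_{k\to\infty}\|p_k+A^{-1}g\|=0 .$$

**Proof** All limits are taken as $K\to\infty$ in $\mathcal K$, and we pass to subsequences without changing notation. Let $\Pi$ be the orthogonal projector onto $g^\perp$. By (3.2) and (3.10) with $j=K$,

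$$\sup_{K\in\mathcal K}\big|\{\tau:\|u^K(\tau)\|>r\}\big|\to0\qquad\text{as }r\to\infty. \tag{4.1}$$

*Step 1: a limit of the rescaled matrices.* For $u\ne0$, define

$$\Phi(u,\psi)=\Pi Au\Big[(1+\psi)\frac{Au}{u^TAu}+\psi g\Big]^T .$$

We have $A_k\to A$, $g_k\to g$ and $\Pi g=0$. Hence (3.3) gives

$$\big\|\Pi(B_{k+1}-B_k)-\Phi(u_k,\psi_k)\big\|\le o(1)\Big(1+\phi\|u_k\|+\frac{1-\phi}{h_k}\Big)\qquad(k\to\infty).$$

By Lemma 3.3, the sum of these errors over $k<K$ is $o(K)$.

Since $\|\Phi(u^K,\psi^K)\|\le C(1+\phi\|u^K\|)$, the functions $\Phi(u^K,\psi^K)$ are uniformly integrable. By the Arzelà-Ascoli theorem, there is a continuous matrix function $X$ such that, uniformly on $[0,1]$,

$$\int_0^\tau\Phi(u^K,\psi^K)\,d\sigma\to X(\tau),\qquad\frac1K\Pi B_{\lfloor K\tau\rfloor}\to X(\tau). \tag{4.2}$$

We may also assume that $\psi^K$ converges weakly-$*$ in $L^\infty$ to a function $\psi\ge0$.

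Put $Y(\tau)=X(\tau)\Pi$. Because

$$\Phi(u,\psi)\Pi=\frac{1+\psi}{u^TAu}(\Pi Au)(\Pi Au)^T, \tag{4.3}$$

the matrix $Y(\tau)$ is symmetric, positive semidefinite and nondecreasing in $\tau$. It also satisfies $\|Y(\tau)\|\le C_1\tau$ for some $C_1>0$.

The range of $Y(\tau)$ increases with $\tau$. Hence it equals a fixed subspace $E\subset g^\perp$ on some interval $(0,\tau_0]$. Let $N$ be the orthogonal complement of $E$ in $g^\perp$, and let $P_E,P_N$ be the orthogonal projectors onto $E,N$.

*Step 2: a limit of the directions.* We claim that, in measure on $(0,\tau_0)$,

$$g^Tu^K\to-1,\qquad P_NAu^K\to0,\qquad Xu^K\to0. \tag{4.4}$$

The first limit follows from $g_k^Tu_k=-1$, $g_k\to g$ and (4.1). For $\xi\in N$, (4.2) and (4.3) give

$$\limsup\int_0^{\tau_0}\frac{(\xi^TAu^K)^2}{(u^K)^TAu^K}\,d\tau\le\xi^TY(\tau_0)\xi=0 .$$

With (4.1), this proves the second limit. For the third, note that $1/h_k\le\|B_k\|/\|g_k\|^2\le CK$ for $k\le K$. So, for fixed $\tau>0$ and $k=\lfloor K\tau\rfloor$,

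$$\frac1K\Pi B_ku_k=-\frac{\Pi g_k}{Kh_k}\to0 .$$

Together with (4.1) and (4.2), this proves the third limit.

For $\tau\in(0,\tau_0]$, consider the linear map

$$\mathcal L(\tau):R^n\to R\times N\times E,\qquad \xi\mapsto\big(g^T\xi,\;P_NA\xi,\;P_EX(\tau)\xi\big).$$

Suppose that $\mathcal L(\tau)\xi=0$. The first component gives $\xi\in g^\perp$. The third then gives $Y(\tau)\xi=0$, so $\xi\in N$. The second gives $\xi^TA\xi=0$, so $\xi=0$. Thus $\mathcal L(\tau)$ is invertible, and it is continuous in $\tau$. By (4.4),

$$u^K\to u\ \text{ in measure on }(0,\tau_0),\qquad u(\tau):=\mathcal L(\tau)^{-1}(-1,0,0).$$

The function $u$ is continuous and nonzero. By (3.10) and Fatou's lemma,

$$\frac1\tau\int_0^\tau\ln\|u\|\,d\sigma\le\ln\big(C(1-\ln\tau)\big).$$

Consequently,

$$\inf_{0<\sigma<\tau}\|u(\sigma)\|\le C(1-\ln\tau),\qquad0<\tau\le\tau_0. \tag{4.5}$$

*Step 3: the limiting equations.* On a compact subinterval of $(0,\tau_0]$, the difference $\Phi(u^K,\psi^K)-\Phi(u,\psi^K)$ is uniformly integrable and tends to zero in measure. It therefore tends to zero in $L^1$. Since $\Phi$ is affine in $\psi$, (4.2) shows that $X$ is locally Lipschitz on $(0,\tau_0]$, with $X'=\Phi(u,\psi)$ almost everywhere. Hence $u$ is locally Lipschitz too.

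Put $v=\Pi Au$ and $w=(1+\psi)/u^TAu$. The definition of $u$ gives $v\in E$ and $g^Tu=-1$. In particular, $u'\in g^\perp$ and $\Phi(u,\psi)u=v$. Differentiating $P_EXu=0$ and using (4.3), we obtain, almost everywhere,

$$Yu'=-v,\qquad Y'=w\,vv^T,\qquad v'=\Pi Au'\in E. \tag{4.6}$$

*Step 4: the function $v$ vanishes.* This is clear if $E=\{0\}$. Otherwise, let $Y_E$ be the restriction of $Y$ to $E$, which is positive definite. Define

$$q=v^TY_E^{-1}v,\qquad\mathcal E=q\det Y_E .$$

By (4.6), $Y_E^{-1}v=-P_Eu'$. Since $v'\in E$ and $u'\in g^\perp$, we get

$$(v')^TY_E^{-1}v=-(v')^Tu'=-(u')^TAu' .$$

It follows that

$$q'=-2(u')^TAu'-wq^2,\qquad(\det Y_E)'=wq\det Y_E .$$

The terms containing $w$ cancel in $\mathcal E'$, and the skew part of $A$ contributes nothing. Moreover, $\|u'\|^2\ge\|Y_E^{-1}v\|^2\ge q/(C_1\tau)$. Hence

$$\mathcal E'=-2\,(u')^TAu'\,\det Y_E\le-\frac{c}{\tau}\,\mathcal E,\qquad c=\frac{2m}{C_1}.$$

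So $\tau^c\mathcal E(\tau)$ is nonnegative and nonincreasing. On the other hand,

$$\mathcal E\le\|Y\|^{\dim E-1}\|v\|^2\le C\|u\|^2,$$

and (4.5) gives $\liminf_{\tau\to0}\tau^c\mathcal E(\tau)=0$. Therefore $\mathcal E\equiv0$ and $v\equiv0$.

Thus $Au$ is parallel to $g$. Since $g^Tu=-1$, we conclude that on $(0,\tau_0]$

$$u\equiv u_*:=-\frac{A^{-1}g}{g^TA^{-1}g},\qquad\text{and}\qquad\frac{u_*}{u_*^TAu_*}=-A^{-1}g .$$

*Step 5: the length of the direction.* By (3.5), $z_k\ge(g_k^Tu_{k-1})^2\kappa_k/\kappa_{k-1}$. For $k=\lfloor K\tau\rfloor$, the right side tends to $1$ in measure on $(0,\tau_0)$. So the negative part of $\ln z^K$ tends to zero in measure there. Its square is at most $1/z^K$, so by (3.9) it tends to zero in $L^1(0,\tau_0)$.

With $j=\lfloor K\tau_0\rfloor$, (3.4) and (3.9) also give

$$\sum_{k<j}\ln z_k\le\ln\frac{\det B_j}{\det B_0}\le C(1+\ln K).$$

Hence $K^{-1}\sum_{k<j}|\ln z_k|\to0$, and $z^K\to1$ in measure on $(0,\tau_0)$. Since $p_k=z_ku_k/\kappa_k$, it follows that $p_{\lfloor K\tau\rfloor}\to-A^{-1}g$ in measure on this interval. This proves the proposition. □

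We can now prove the two global convergence theorems. A run that stops has found the solution, so only infinite runs need attention.

**Theorem 4.1** *Let Assumption A hold. For both the DFP and the BFGS update, Algorithm 1 converges to the unique solution of (1.1), from every $x_0$ and every symmetric positive definite $B_0$.*

**Proof** By Lemma 3.1, $x_k\to\bar x$ for some $\bar x$. Suppose that $\bar F=F(\bar x)\ne0$, and put $J=\nabla F(\bar x)$. Lemma 3.1 then gives $\sum\lambda_k<\infty$.

Parts (i)–(iii) of Condition S hold with

$$g=\bar F,\qquad A=J,\qquad A_k=\int_0^1\nabla F(x_k+\tau s_k)\,d\tau .$$

Part (iv) holds because $\|g_{k+1}-g_k\|\le M\|s_k\|$ and

$$\|u_k\|\,\|s_k\|=\lambda_kh_k\|u_k\|^2\le\lambda_kz_k/m. \tag{4.7}$$

By Proposition 4.1, $p_k\to-J^{-1}\bar F$ along a subsequence.

Since $\lambda_k\to0$, the trial value $\lambda_k'=\lambda_k/\rho$ is rejected for all large $k$. Along the subsequence, however, continuity of $\nabla F$ gives

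$$F(x_k+\lambda_k'p_k)=(1-\lambda_k')F_k+o(\lambda_k').$$

At $\lambda=\lambda_k'$, the left side of (2.2) is therefore $-\lambda_k'\|F_k\|+o(\lambda_k')$. The right side is at least $-(\sigma_1+\sigma_2)\lambda_k'\|F_k\|+o(\lambda_k')$. Since $\sigma_1+\sigma_2<1$ and $\|F_k\|\to\|\bar F\|>0$, the value $\lambda_k'$ satisfies (2.2) for large $k$ in the subsequence. This contradiction proves that $\bar F=0$. □

**Theorem 4.2** *Let Assumption B hold. For both the DFP and the BFGS update, Algorithm 2 converges to the unique solution of (1.1), from every $x_0$ and every symmetric positive definite $B_0$.*

**Proof** Again $x_k\to\bar x$. Suppose that $\bar F\ne0$, so that $\sum\lambda_k<\infty$. Since $\alpha_k\le\epsilon_k\to0$,

$$g_k=\nabla F(x_k)F_k+O(\alpha_k)\to J\bar F\ne0 .$$

Also $y_k=A_ks_k$, where

$$A_k=\int_0^1\nabla F\big(x_k+\tau(F_{k+1}-F_k)\big)\,d\tau\int_0^1\nabla F(x_k+\tau s_k)\,d\tau\;\to\;J^2 .$$

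The matrix $J^2$ is positive definite. After finitely many iterations are discarded, no update is skipped and parts (i)–(iii) of Condition S hold.

Local Lipschitz continuity gives

$$\|g_{k+1}-g_k\|\le C(\|s_k\|+\alpha_k+\alpha_{k+1}).$$

Moreover, $\|u_k\|\le\chi_k/\|g_k\|$. By (4.7) and the choice of $\alpha_k$, we obtain $\theta_k\le C(\lambda_kz_k+\epsilon_k+\epsilon_{k+1})$. This is part (iv).

Proposition 4.1 gives a subsequence on which $p_k\to-J^{-2}J\bar F=-J^{-1}\bar F$. The last paragraph of the preceding proof now yields a contradiction. □

## 5 The Exact Rate under a Wolfe-Type Line Search

The Wolfe curvature condition involves only $F$, so it still makes sense without symmetry. In this section, Step 2 of Algorithm 1 is replaced by the choice of any $\lambda_k>0$ such that

$$|t_k-t|\le\delta,\qquad\text{where}\quad t_k=1-\frac{F_{k+1}^Tp_k}{F_k^Tp_k}. \tag{5.1}$$

Here $t>0$ and $\delta\in[0,t)$ are fixed. Exact line search corresponds to $t=1$, $\delta=0$. For a symmetric positive definite $G$, write $\|v\|_G=(v^TGv)^{1/2}$.

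**Assumption C** There are a symmetric positive definite $G$ and an angle $\beta\in(0,\pi/2)$ such that

$$\|F(x)-F(x')-G(x-x')\|_{G^{-1}}\le\sin\beta\,\|x-x'\|_G\qquad\text{for all }x,x'\in R^n.$$

The algorithm does not use $G$, and $F$ need not be differentiable. Under Assumption C, $F$ is Lipschitz and strongly monotone. So $t_k$ increases continuously from $0$ to $\infty$ with $\lambda_k$, and (5.1) can be satisfied.

Consider a linear system whose matrix has positive definite symmetric part $S$ and skew part $W$. Assumption C holds with $G=S/\cos^2\beta$ whenever $\|S^{-1/2}WS^{-1/2}\|\le\tan\beta$, whatever the condition number of $S$.

Define

$$R=|1-te^{2i\beta}|=(1-2t\cos2\beta+t^2)^{1/2}.$$

Following [1], we also use the nonnegative function

$$\Psi(B)=\operatorname{tr}(G^{-1}B)-\ln\det(G^{-1}B)-n .$$

**Theorem 5.1** *Let Assumption C hold, let $0<t<2\cos2\beta$, so that $R<1$, and put $\Lambda=(1+t)/R^2-1$. The BFGS method with line search (5.1) satisfies*

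$$\|F_k\|_{G^{-1}}\le e^{\Lambda\Psi(B_0)/2}\Big[R\Big(1+\frac{2\delta}{\sin2\beta}\Big)\Big]^k\|F_0\|_{G^{-1}} .$$

**Proof** The method is invariant under the changes $x\mapsto G^{1/2}x$, $F\mapsto G^{-1/2}F$ and $B\mapsto G^{-1/2}BG^{-1/2}$. We may therefore take $G=I$.

Fix $k$ and put $b=\tan\beta$. Let $\xi$ be the tangent of the angle between $s_k$ and $-F_k$, and let $\omega$ be the tangent of the angle between $s_k$ and $y_k$. Put

$$w=\frac{\|y_k\|^2}{y_k^Ts_k},\qquad\nu=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}.$$

Then

$$\frac{y_k^Ts_k}{\|s_k\|^2}=\frac{w}{1+\omega^2},\qquad\frac{s_k^TB_ks_k}{\|s_k\|^2}=\frac{\nu}{1+\xi^2}.$$

The inequality $\|y_k-s_k\|\le\sin\beta\,\|s_k\|$ becomes

$$1+\omega^2\le(1+b^2)\,w(2-w).$$

In particular, $\omega\le b$. The BFGS trace and determinant formulas, with $\ln\nu\le\nu-1$ and $\ln(2-w)\le1-w$, give

$$\Psi(B_{k+1})-\Psi(B_k)=w-\ln w-\nu+\ln\nu+\ln\frac{1+\omega^2}{1+\xi^2}\le\ln\frac{1+b^2}{1+\xi^2}. \tag{5.2}$$

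Let $Q_t(\xi)=\big((1-t)^2+(\xi+tb)^2\big)^{1/2}$. Resolving $F_{k+1}=F_k+y_k$ along $s_k$ and orthogonally to it gives

$$\frac{\|F_{k+1}\|^2}{\|F_k\|^2}\le\frac{Q_{t_k}(\xi)^2}{1+\xi^2}.$$

We have $|Q_{t_k}(\xi)-Q_t(\xi)|\le\delta\sqrt{1+b^2}$ and $Q_t(\xi)\ge b/\sqrt{1+b^2}$. Hence

$$\frac{\|F_{k+1}\|^2}{\|F_k\|^2}\le\Big(1+\frac{2\delta}{\sin2\beta}\Big)^2\frac{Q_t(\xi)^2}{1+\xi^2}. \tag{5.3}$$

Now consider

$$f(\xi)=\ln Q_t(\xi)^2-(1+\Lambda)\ln(1+\xi^2),\qquad\xi\ge0.$$

Its derivative has the sign of

$$(\xi+tb)(1+\xi^2)-(1+\Lambda)\,\xi\,Q_t(\xi)^2=-\Lambda\xi^3-(1+2\Lambda)tb\,\xi^2+c_4\xi+tb,$$

where $c_4$ does not depend on $\xi$. Since $\Lambda>0$, this cubic divided by $\xi$ is strictly decreasing on $(0,\infty)$. The cubic vanishes at $\xi=b$, because $Q_t(b)^2=R^2(1+b^2)$. So $f$ is maximal at $b$, that is,

$$\ln\frac{Q_t(\xi)^2}{1+\xi^2}+\Lambda\ln\frac{1+b^2}{1+\xi^2}\le\ln R^2 .$$

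Combining this with (5.2) and (5.3), we see that $\ln\|F_k\|^2+\Lambda\Psi(B_k)$ increases by at most $2\ln[R(1+2\delta/\sin2\beta)]$ in each iteration. Since $\Psi\ge0$, the theorem follows. □

Suppose that the bracket in Theorem 5.1 is less than one and that $B_0\preceq G$. Then $\Psi(B_0)\le n\ln(\|G\|\,\|B_0^{-1}\|)$, so conditioning affects the iteration count only through an additive logarithmic term. For $\delta=0$, the best choice is $t=\cos2\beta$, which gives the rate $\sin2\beta$.

The next theorem shows that neither $R$ nor the restriction on $t$ can be improved.

**Theorem 5.2** *Let $\beta\in(0,\pi/2)$ and $t>0$. There are a linear system in $R^2$ satisfying Assumption C, a point $x_0$ and a symmetric positive definite $B_0$ for which the BFGS method with $\lambda_k\equiv t$ has $t_k\equiv t$ and $\|F_k\|=R^k$ for all $k$. In particular, it does not converge to the solution if $t\ge2\cos2\beta$.*

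**Proof** Identify $R^2$ with the complex plane and let $F(x)=e^{i\beta}x$. Assumption C holds with $G=I/\cos\beta$. Put $\zeta=1-te^{2i\beta}$ and, for $k\ge-1$,

$$F_k=-\zeta^k,\qquad x_k=e^{-i\beta}F_k,\qquad s_k=te^{i\beta}\zeta^k,\qquad y_k=te^{2i\beta}\zeta^k .$$

Then $s_k=x_{k+1}-x_k$, $y_k=F_{k+1}-F_k$ and $y_k^Ts_k=-tF_k^Ts_k$. Hence $t_k=t$.

Since $\zeta$ is not real, we can define a real linear map $B_k$, for $k\ge0$, by

$$B_ks_{k-1}=y_{k-1},\qquad B_ks_k=-tF_k .$$

In the basis $s_{k-1},s_k$, its bilinear form has the matrix

$$t^2R^{2k-2}\cos\beta\begin{pmatrix}1&1-t\\1-t&R^2\end{pmatrix}.$$

This matrix is symmetric. It is positive definite because $R^2-(1-t)^2=4t\sin^2\beta>0$.

The map $B_{k+1}$ is obtained from $B_k$ by conjugation with multiplication by $\zeta$, so the two maps have the same determinant. The BFGS update of $B_k$ also has this determinant, since $s_k^TB_ks_k=y_k^Ts_k$. A symmetric $2\times2$ matrix that maps $s_k$ to $y_k$, with $y_k^Ts_k>0$, is determined by its determinant. Hence $B_{k+1}$ is the BFGS update of $B_k$. Finally, $s_k=-tB_k^{-1}F_k$, so $\lambda_k=t$. □

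**Remarks** (1) For $t=1$ and $\delta=0$, both theorems hold for DFP as well, except for the value of $\lambda_k$. The reason is that Dixon's argument [2] does not use symmetry of the Jacobian. Suppose the two matrices at $x_k$ differ by a multiple of $F_kF_k^T$. Then they give the same step and the same matrix $B_k-B_ks_ks_k^TB_k/s_k^TB_ks_k$. Since $t_k=1$, the vector $w_k$ in (2.1) is parallel to $F_{k+1}$, and the relation persists. With exact line search, both methods thus have worst-case rate $2\sin\beta$ for $\beta<30^\circ$, and both can fail for $\beta\ge30^\circ$.

(2) Take $t=1$ in Theorem 5.2, with $2\sin\beta\le1-\sigma_1-\sigma_2$. Then $\|y_k\|=\|F_k\|$, and every unit step satisfies (2.2). The example is therefore a run of Algorithm 1 with $\phi=0$ that converges exactly linearly. An arbitrarily small asymmetry can thus destroy superlinear convergence, so Theorem 4.1 cannot be strengthened to assert it.

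## 6 Conclusion

With the line search of [8], the unmodified DFP and BFGS methods solve every continuously differentiable, strongly monotone system. The Gauss-Newton based variant handles a class of indefinite asymmetric systems as well. Symmetry does affect the rate. Under a Wolfe-type search with a fixed ratio $t<2\cos2\beta$, the worst-case rate of BFGS is exactly $|1-te^{2i\beta}|$, and no fixed ratio guarantees convergence once $\beta\ge45^\circ$.

These results answer the question in [8] only for the classes described by Assumptions A and B, not for all nonsingular Jacobians. The proofs of Theorems 4.1 and 4.2 use compactness and give no rate. It remains open whether some steplength rule makes the unmodified methods converge linearly for every angle $\beta<90^\circ$.
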